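\documentclass[letterpaper,11pt]{article}

\usepackage{fullpage}
\usepackage[square,comma,numbers,sort&compress]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prune}{\mathrm{Prune}}
\newcommand{\rt}{\mathrm{root}}

\title{Counting at the Cost of Optimizing:\\
  Discrete Integration by Hashing and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hashing reduces discrete integration to optimization, but the optimization problems it creates carry parity constraints and can be hard even when the original problem is easy. We show that for dynamic programming this loss can be avoided. Any dynamic program that maximizes a weight function by combining partial solutions and pruning dominated ones can be turned, with polynomial overhead, into a randomized $(1\pm\epsilon)$-approximation scheme for the sum of that function. The weights are arbitrary, the pruning rule is a black box, and the program may generate the same item in exponentially many ways. Conversely, a small pruning rule exists whenever partial solutions have any small summary that preserves sums. Approximation schemes for knapsack solutions, context-free words and distances between hidden Markov models are special cases. New consequences include single-exponential schemes for counting under linear matroid constraints and for multi-terminal network reliability in terms of treewidth.
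\end{abstract}

\section{Introduction}

Many questions in probabilistic inference, reliability and combinatorics ask for the total weight of an exponentially large set of items. Finding the heaviest item is usually much better understood, so one would like to convert optimization algorithms into integration algorithms. In the tradition of Stockmeyer~\cite{stockmeyer}, Ermon, Gomes, Sabharwal and Selman~\cite{wish} showed how to do this with a sufficiently strong optimizer. Their \texttt{WISH} algorithm approximates any weighted sum from polynomially many maximization queries with random parity constraints. As they note, these constraints change the problem. Maximizing a product of unary weights is trivial, whereas doing so under parity constraints is NP-hard~\cite{berlekamp}. Later work shortened the constraints~\cite{zhao,meelakshay}, but still hands them to a general-purpose solver. The reduction therefore says little about problems for which we actually have a fast optimization algorithm.

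We study one of the main sources of such algorithms, dynamic programming. If a dynamic program generates every solution once and only merges equivalent partial solutions, then replacing maxima by sums makes it count. Much of the power of the method, however, comes from \emph{pruning}: a partial solution is discarded because, however it is completed, one of the retained ones would do as well. This reasoning fails for sums, and the corresponding counting problems are often \#P-hard. Approximation schemes have been found for one kind of problem at a time. Examples are knapsack solutions~\cite{dyer}, words of nondeterministic automata~\cite{acjr}, context-free words and models of decomposable (DNNF) circuits~\cite{meelcolnet,simple}, distances between latent-variable models~\cite{bcfm}, and problems solved by representative families of disjoint sets~\cite{lsz}.

We prove that pruning itself suffices. Our main result (Theorem~\ref{thm:main}) turns a pruning dynamic program for $\max_x f(x)$ into a randomized approximation scheme for $\sum_x f(x)$, with polynomial overhead and no structural assumption on $f$. If each item is generated once, the overhead does not depend on the size of the tables, so an exponential-time optimizer passes on the base of its exponent. In this case the pruning rule may also lose a polynomial factor at \emph{every} step. Such losses multiply in the optimizer, but they do not affect the accuracy of the integral. We also prove a converse (Theorem~\ref{thm:converse}). If sets of partial solutions have small summaries of any kind that roughly preserve sums, then a small pruning rule exists, and an efficient particle resampler yields an efficient rule. At the level of a single table, optimization and integration are thus polynomially equivalent.

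The idea is to move the hashing inside the optimizer. Our algorithm, \textbf{W}eighted \textbf{I}ntegrals and \textbf{S}ums by \textbf{P}runing (\texttt{WISP}), calls the pruning rule repeatedly to protect the entries of a table that might matter individually. It then halves the remaining entries with one random parity function. The hash acts on positions in a table, so the optimizer never sees a parity constraint.

The local step has clear precedents. Peeling off certificates and sampling the rest is familiar from cut sparsification~\cite{benczur} and code sparsification~\cite{brakensiek}. Varadarajan and Xiao~\cite{varadarajan} used peeling to pass from coresets for maxima to coresets for sums, and halving by pairs is used in quantile sketches~\cite{kll}. Our contribution is to show that these steps compose across an arbitrary program, where tables are shared and dependent and the weight of an item may depend on how it was generated. The analysis builds on the canonical derivations and subtree substitutions that Meel and de Colnet~\cite{meelcolnet} used for unweighted counting. The closest results on compressing tables are those of Lokshtanov, Saurabh and Zehavi~\cite{lsz} for set disjointness and of Bhattacharyya, Cormode, Fu and Meel~\cite{bcfm} for total variation distance. For $0/1$ weights, Brakensiek and Guruswami~\cite{brakensiek} characterize the existence of sparsifiers up to polylogarithmic factors. Our converse is coarser, but covers all non-negative weights and has an algorithmic form.

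We apply the main theorem to the representative-set algorithms of~\cite{marx,flps,bckn}. This gives $2^{O(k)}$-time schemes for counting size-$k$ solutions under linear matroid constraints and for multi-terminal reliability in graphs of treewidth $k$. The best earlier bounds we know of are $k^{O(k)}$. For Hamiltonian cycles in graphs of pathwidth $k$ we obtain $4.28^k$, against $6^k$ for exact counting~\cite{bckn}.

\section{Problem Statement and Assumptions}

Let $x_1,\dots,x_n$ be variables with finite domains, and let $\mathcal{X}$ be the set of their joint assignments. We first describe how a dynamic program generates assignments.

\begin{mydef}
A \emph{program} is a directed acyclic graph of $s$ gates, all reachable from a root gate. Every gate $g$ has a nonempty set $V_g$ of variables, its \emph{scope}, and the scope of the root contains all variables. There are three kinds of gates.
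\begin{itemize}
\item A \emph{leaf} has a single variable in its scope and assigns it a value.
\item A \emph{union} gate has one or more children, each with scope $V_g$.
\item A \emph{product} gate has two children, whose scopes partition $V_g$.
\end{itemize}
A \emph{derivation} at $g$ is obtained by descending from $g$, following one child of every union gate and both children of every product gate. Its leaves \emph{spell} an assignment to $V_g$. We write $D_g$ for the set of derivations at $g$, and call the derivations at the root \emph{complete}.
\end{mydef}

Since the children of a product gate have disjoint nonempty scopes, a derivation is a tree in which no gate occurs twice. The program is \textbf{unambiguous} if distinct complete derivations spell distinct assignments. Let $d$ be the largest number of gates in a derivation, and let $\ell\ge1$ be an integer with $|D_\rt|\le 2^\ell$. Then $|D_g|\le2^\ell$ for every $g$. We have $d\le s$ and may take $\ell=1+\lceil d\log_2 s\rceil$. For an unambiguous program on binary variables we may take $\ell=n$.

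Let $w:D_\rt\to\mathbb{R}_{\ge0}$ be an arbitrary weight function that we can evaluate. An assignment receives the weight of its best derivation, and our goal is to approximate the total:
\begin{equation}
\label{eq:W}
f(x)=\max\{w(\gamma):\gamma\in D_\rt \text{ spells } x\},
\qquad
W=\sum_{x\in\mathcal{X}} f(x).
\end{equation}
The maximum of an empty set is $0$ throughout. Different leaves may assign the same value, so (\ref{eq:W}) includes sums of the form $\sum_x\max_y w(x,y)$.

A \textbf{context} at $g$ is a complete derivation through $g$ from which the subderivation at $g$ has been removed. For a context $c$ and $p\in D_g$, we write $c[p]$ for the complete derivation obtained by inserting $p$. There are at most $2^\ell$ contexts at any gate.

\textbf{Assumption:} Every gate $g$ comes with a deterministic \emph{pruner} of size $r_g\ge1$ and loss $L\ge1$. Given a list $P\subseteq D_g$, it returns a sublist $R=\Prune_g(P)$ with $|R|\le r_g$ such that
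\begin{equation}
\label{eq:prune}
\max_{p\in P} w(c[p])\;\le\; L\cdot\max_{q\in R} w(c[q])
\qquad\text{for every context $c$ at $g$.}
\end{equation}
The member of $R$ that replaces a discarded entry may depend on the context.

\subsection{Optimization by Dynamic Programming}

The associated optimization algorithm visits the gates, children first. At each gate it forms all candidates from the lists kept at the children, and prunes them. The number of candidates at $g$ is at most $m_g$, where $m_g=1$ at a leaf, $m_g=\sum_a r_a$ at a union gate with children $a$, and $m_g=r_ar_{a'}$ at a product gate with children $a,a'$. If $L=1$, the algorithm finds $\max_x f(x)$. In general it guarantees only a factor of $L^d$.

\subsection{An Example}

In the \emph{chain program}, each variable has a union gate over its values, and these gates are multiplied in one at a time. The program is unambiguous and generates all of $\mathcal{X}$. Take binary variables, and let $w(x)=1$ if $\sum_i a_ix_i\le\theta$ and $w(x)=0$ otherwise. Keeping the partial assignment with the smallest partial sum is a pruner of size $1$ and loss $1$. Optimization is trivial, while $W$ is the number of solutions of a knapsack constraint.

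\section{Preliminaries}

We use the standard parity hash $h(j)=a\cdot j+a_0 \bmod 2$, where the index $j$ is written in binary and the bits of $a$ and $a_0$ are uniformly random. Its values at distinct indices are uniform and pairwise independent (see, e.g., \cite{wish}).

Many pruners come from linear algebra. The following is the principle behind~\cite{marx,flps,bckn}. Both propositions of this section are proved in the Appendix.

\begin{proposition}
\label{prop:rank}
Fix a gate. Suppose there are numbers $\alpha(p),\beta(c)\ge0$ and vectors $u_i(p),v_i(c)\in\F^{k_i}$ over a field $\F$, such that $w(c[p])=\alpha(p)\beta(c)$ if $\langle u_i(p),v_i(c)\rangle\ne0$ for some $i$, and $w(c[p])=0$ otherwise. Scan $P$ in order of decreasing $\alpha$, and keep $p$ if for some $i$ the vector $u_i(p)$ is outside the span of the earlier vectors $u_i(q)$. This is a pruner of size $\sum_i k_i$ and loss $1$.
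\end{proposition}

To count each assignment once, we single out some of its derivations, as in~\cite{klm,meelcolnet}. At an inner gate the best derivation of a partial assignment can depend on the context, so we have to allow more than one.

\begin{mydef}
\label{def:canonical}
A \emph{canonical family of ambiguity $A$} designates some derivations at each gate as \emph{canonical}, so that:
\begin{enumerate}
\item every subderivation of a canonical derivation is canonical;
\item at each gate, at most $A$ canonical derivations spell any one assignment;
\item each $x\in\mathcal{X}$ is spelled by at most one complete canonical derivation, and if $f(x)>0$ then there is one and it has weight $f(x)$.
\end{enumerate}
\end{mydef}

\begin{proposition}
\label{prop:canonical}
A canonical family exists in each of the following cases.
\begin{enumerate}
\item[(a)] The program is unambiguous. Then $A=1$ and all derivations are canonical.
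\item[(b)] The weight $w(\gamma)$ depends only on the assignment spelled by $\gamma$. Then $A=1$, and being canonical can be tested in time polynomial in $s$.
\item[(c)] The pruners have loss $L=1$. Then $A=\max_g r_g$, and being canonical can be tested by one run of the optimization algorithm with the assignment fixed.
\end{enumerate}
\end{proposition}

\section{The \texttt{WISP} Algorithm}

\texttt{WISP} follows the optimization algorithm gate by gate, but its lists carry multiplicities. A \textbf{table} at $g$ is a function $\mu_g:D_g\to\{0,1,2,4,\dots\}$, stored as the list of its nonzero entries. An entry of multiplicity $2^i$ stands for $2^i$ derivations.

A table can be shortened without bias by pairing entries of equal multiplicity, deleting a random member of each pair, and doubling the other. The danger is that one entry might carry most of the weight in some context, and we do not yet know which contexts will matter.

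The pruner removes this danger. Take the entries of multiplicity $2^i$, prune them, and set the result aside. Then prune what is left, and repeat this $T$ times in all. If an entry was never selected, then in every context each of the $T$ layers contains an entry with at least $1/L$ of its weight. It therefore carries at most an $L/T$ fraction of the total, whatever the context turns out to be. Only such entries are halved, and the survivors move on to level $i+1$. The levels play the role of the geometric levels of \texttt{WISH}. Algorithm~\ref{algo} gives the details.

\begin{algorithm}[tb]
\caption{\texttt{WISP} (program, $w$, pruners, canonical family, $T$)}
\label{algo}
\begin{algorithmic}
\FOR{each gate $g$, children first}
\STATE \textbf{Build} the table $\mu_g$:
\STATE \quad at a leaf, take its only derivation with multiplicity $1$
\STATE \quad at a union gate, take every entry of every child, with its multiplicity
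\STATE \quad at a product gate, take every pair of entries of the two children, multiplying multiplicities
\STATE \quad delete from $\mu_g$ all entries that are not canonical
\FOR{\textbf{round} $i=0,\dots,\ell-1$}
\STATE $P\leftarrow\{p:\mu_g(p)=2^i\}$
\STATE Repeat $T$ times: $P\leftarrow P\setminus\Prune_g(P)$ \quad (the selected entries stay in $\mu_g$)
\STATE Arrange $P$ in disjoint pairs $(p_{j,0},p_{j,1})$, leaving one entry unpaired if $|P|$ is odd
\STATE Sample a fresh parity hash $h$
\STATE For every $j$, double $\mu_g(p_{j,h(j)})$ and set $\mu_g(p_{j,1-h(j)})$ to $0$
\ENDFOR
\ENDFOR
\STATE Return $\widehat W=\sum_{\gamma}\mu_\rt(\gamma)\,w(\gamma)$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The pruner receives only lists of ordinary partial solutions. It sees neither multiplicities nor constraints, so the routine written for optimization can be used unchanged.
\end{remark}

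\begin{remark}
In \texttt{WISP} the pruner decides which entries are exposed to randomness, and it never deletes one. Its loss $L$ therefore affects only the variance, and can be offset by increasing $T$.
\end{remark}

\begin{remark}
Condition (\ref{eq:prune}) must hold for all lists and all contexts. Discarding a partial solution because it cannot beat an incumbent, as in branch and bound, is not pruning in this sense.
\end{remark}

\section{Analysis}

\subsection{Approximating the Integral}

Our main result compares the work of \texttt{WISP} with the $m_g$ candidates handled by the optimizer.

\begin{theorem}
\label{thm:main}
Consider a program with pruners of loss $L$, in any of the cases (a), (b), (c) of Proposition~\ref{prop:canonical}, and let $T=\lceil ALd\ell\rceil$. For any $\epsilon,\delta\in(0,1)$, from $O(\epsilon^{-2}\log(2/\delta))$ runs of Algorithm~\ref{algo} one obtains an estimate that lies in $[(1-\epsilon)W,(1+\epsilon)W]$ with probability at least $1-\delta$. In every run, both the number of candidates built at $g$ and the total length of the lists passed to $\Prune_g$ are
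\[
O\big((ALd)^3\ell^5\big)\cdot m_g .
\]
In particular, if $s$, $L$ and the $r_g$ are polynomially bounded, and $w$ and the pruners are computable in polynomial time, then $W$ has a fully polynomial randomized approximation scheme (FPRAS).
\end{theorem}

In case (a) we have $A=1$ and no test is needed, so the overhead is polynomial in $d$, $\ell$ and $L$ even if $s$ and the $r_g$ are exponentially large.

We use three lemmas, proved in the Appendix. The first bounds the work, and the second describes one round.

\begin{lemma}
\label{lem:size}
Let $K=(\ell+1)(T+1)$. The final table at $g$ has at most $Kr_g$ entries. At most $K^2m_g$ candidates are built at $g$, and the lists passed to $\Prune_g$ have total length at most $2TK^2m_g$.
\end{lemma}

\begin{lemma}
\label{lem:round}
Condition on everything before a given round at $g$, and let $\mu_g$ be the table at that time. The round multiplies each $\mu_g(p)$ by a random factor $\xi_p$, where
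\[
\E[\xi_p]=1,\qquad \E[\xi_p\xi_q]\le1\ \ (p\ne q),\qquad \E[\xi_p^2]=1+1_{\{p\text{ is paired}\}}.
\]
Moreover, for every paired entry $p$ and every context $c$ at $g$,
\begin{equation}
\label{eq:dominated}
\mu_g(p)\,w(c[p])\;\le\;\frac LT\sum_{q\in D_g}\mu_g(q)\,w(c[q]).
\end{equation}
\end{lemma}

The third lemma is the heart of the analysis. It says that weighting the runs by the multiplicity of any one derivation barely increases the expected output. Tables that share descendants are dependent, and the lemma does not require any intermediate table to be accurate.

\begin{lemma}
\label{lem:key}
For every complete canonical derivation $\gamma$,
\[
\E[\mu_\rt(\gamma)]=1
\qquad\text{and}\qquad
\E\big[\mu_\rt(\gamma)\,\widehat W\big]\le\Big(1+\frac{AL}{T}\Big)^{d\ell}\,W .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The root table contains only canonical derivations. By Definition~\ref{def:canonical}, the weights of all complete canonical derivations add up to $W$. Multiplying the two statements of Lemma~\ref{lem:key} by $w(\gamma)$ and summing gives
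\[
\E[\widehat W]=W,\qquad \E[\widehat W^2]\le e^{ALd\ell/T}W^2\le eW^2 .
\]
If $W=0$, the output is always $0$. Otherwise, by Chebyshev's inequality, the mean of $\lceil7/\epsilon^2\rceil$ independent runs has relative error above $\epsilon$ with probability at most $(e-1)/7<1/4$. By Hoeffding's inequality, the median of $O(\log(2/\delta))$ such means fails with probability at most $\delta$. The bound on the work is Lemma~\ref{lem:size}, since $2TK^2=O(T^3\ell^2)$. The remaining operations are bookkeeping on these lists, one canonicity test per candidate, and one evaluation of $w$ per root entry.
\end{proof}

\subsection{Sampling}

A single run also produces a sample. Choose $\gamma$ from the root table with probability $\mu_\rt(\gamma)w(\gamma)/\widehat W$ and output the assignment that it spells. Report failure if $\widehat W=0$.

\begin{theorem}
\label{thm:sample}
In the setting of Theorem~\ref{thm:main}, let $W>0$ and take $T\ge ALd\ell/\epsilon$. Then every $x$ is output with probability at least $e^{-\epsilon}f(x)/W$. In particular, the output is within total variation distance $\epsilon$ of the distribution $f/W$.
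\end{theorem}

\subsection{From Integration Back to Pruning}

One might hope to integrate more functions by summarizing partial solutions in some other way. We show that for summaries which work in every context, this gains at most polynomial factors. Fix a gate $g$, an integer $b\ge1$ and a number $\kappa\ge1$. For $P\subseteq D_g$, write $W_c(P)=\sum_{p\in P}w(c[p])$.

\begin{mydef}
A \emph{$(b,\kappa)$-sketch} is a randomized encoding of lists $P\subseteq D_g$ into $b$ bits, such that for each context $c$, with probability at least $2/3$, a decoder given $c$ and the encoding returns a number in $[W_c(P)/\kappa,\ \kappa W_c(P)]$. The encoder and decoder may share randomness.

A \emph{$(b,\kappa)$-resampler} maps $P$ to random multiplicities $\mu:P\to\mathbb{R}_{\ge0}$, at most $b$ of them nonzero, with $\E[\mu(p)]\le1$. For each context $c$, it must satisfy $\sum_p\mu(p)w(c[p])\ge W_c(P)/\kappa$ with probability at least $1/2$.
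\end{mydef}

\begin{theorem}
\label{thm:converse}
At any gate the following hold.
\begin{enumerate}
\item[(i)] If a $(b,\kappa)$-sketch exists, then a pruner of size $O(\kappa^2b\ell^3)$ and loss $O(\kappa^2b\ell)$ exists.
\item[(ii)] Given a $(b,\kappa)$-resampler and a list $P$, one can compute a sublist of size $O(\kappa b\ell^2(\ell+\log(1/\delta)))$ that, with probability at least $1-\delta$, satisfies (\ref{eq:prune}) with loss $O(\kappa b\ell)$. The time and the number of calls are polynomial in $|P|$, $b$, $\kappa$, $\ell$ and $\log(2/\delta)$.
\item[(iii)] Given a pruner of size $r$ and loss $L$, one can implement an $(O(rL\ell^2),2)$-resampler with $O(L\ell^2)$ calls.
\end{enumerate}
\end{theorem}

Thus pruners and resamplers are efficiently interchangeable. Part (i) is only an existence statement. Its proof applies equally to sketches for $\max_{p\in P}w(c[p])$.

\section{Applications}

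Each application amounts to exhibiting a pruner. We write $O^*(\cdot)$ to hide factors polynomial in the input length, $1/\epsilon$ and $\log(2/\delta)$. ``Approximated'' refers to the guarantee of Theorem~\ref{thm:main}. All numerical inputs are rational.

\subsection{Recovering Known Schemes}

Give every gate a score, and score a derivation by adding the scores of its gates. Let $w(\gamma)=1$ if the score of $\gamma$ is at least $\theta$, and $w(\gamma)=0$ otherwise. The Viterbi rule, which keeps one entry of highest score, is a pruner of size $1$ and loss $1$. Case (c) therefore gives an FPRAS for the number of assignments whose best derivation scores at least $\theta$. On the chain program this counts knapsack solutions~\cite{dyer}. With all scores and $\theta$ equal to zero, it counts the assignments generated by an arbitrary program. That problem includes counting DNNF models and the words of a given length in a regular or context-free language~\cite{acjr,meelcolnet}.

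For a lossy example, consider two hidden Markov models with $D$ states in total. Use the chain program, and let $w(x)$ be the absolute difference of the two probabilities of the string $x$. Then $W$ is twice the total variation distance. For a prefix $p$ we have $w(c[p])=|\langle u(p),v(c)\rangle|$, where $u(p)\in\mathbb{Q}^D$ is the vector of forward probabilities. From any list of vectors in $\mathbb{Q}^D$ one can select, in polynomial time, at most $D$ that express all the others with coefficients in $[-2,2]$~\cite{awerbuch}. This is a pruner of size $D$ and loss $2D$. Case (a) gives an FPRAS, recovering the chain case of~\cite{bcfm}. By contrast, finding the most likely string of a hidden Markov model is NP-hard~\cite{lyngso}.

\subsection{Matroid Constraints}

\begin{theorem}
\label{thm:matroid}
Let each leaf of a program carry a non-negative weight and a possibly empty list of vectors in $\F^k$, where $\F$ is a finite field or $\mathbb{Q}$. Let $w(\gamma)$ be the product of the leaf weights of $\gamma$ if the vectors on its leaves form a basis of $\F^k$, and $0$ otherwise. Then $W$ can be approximated in time $O^*(2^{O(k)})$.
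\end{theorem}

A represented matroid of larger rank is first truncated to rank $k$, by multiplying its representation by a random $k$-row matrix, over an extension field if necessary~\cite{marx}. On $N$ elements, drawing the entries from a set of size at least $kN^k/\delta$ preserves all independent $k$-sets with probability at least $1-\delta$, by the Schwartz--Zippel lemma.

Taking the program that generates the $k$-vertex walks of a digraph, we can count the paths on $k$ vertices that are independent in a given linear matroid. Taking the chain program and the direct sum of $q$ representations over a common field, we can count the $k$-sets independent in $q$ matroids in time $O^*(2^{O(qk)})$. The schemes of~\cite{lsz} correspond to uniform matroids. The general reduction from counting to decision in~\cite{dlm} has overhead $(k\log N)^{O(k)}$.

\subsection{Network Reliability}

Each edge of a graph is present independently with its own probability. The \emph{multi-terminal reliability} is the probability that a given set of terminals lies in one connected component.

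\begin{theorem}
\label{thm:reliability}
In graphs of treewidth $k$, the multi-terminal reliability can be approximated in time $O^*(2^{O(k)})$, for any number of terminals. In particular, it has an FPRAS on graphs of logarithmic treewidth.
\end{theorem}

The standard exact algorithm keeps one entry for each of the $k^{\Theta(k)}$ partitions of a separator. The rank-based method of~\cite{bckn} shortens such tables by linear algebra modulo $2$, which preserves optima but not probabilities. Theorem~\ref{thm:main} lets us use it for probabilities as well.

\subsection{Hamiltonian Cycles}

Let $\omega>2$ be any constant such that $r\times r$ matrices can be multiplied with $O(r^\omega)$ operations. The value $\omega=2.372$ is admissible and gives $2+2^{\omega/2}<4.28$.

\begin{theorem}
\label{thm:hamilton}
Let a graph be given with a path decomposition of width $k$ and edge weights $\lambda_e\ge0$. The sum of $\prod_{e\in H}\lambda_e$ over all Hamiltonian cycles $H$ can be approximated in time $O^*((2+2^{\omega/2})^k)$. If instead the edges are present independently with given probabilities, then the probability that the resulting graph is Hamiltonian can be approximated in time $O^*(2^{O(k)})$.
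\end{theorem}

The first bound has the same base as the traveling salesman algorithm of~\cite{bckn}, whose exact counting algorithm has base $6$. The second statement needs case (c) in full. A subgraph may contain exponentially many Hamiltonian cycles, and which of its partial path systems is useful depends on the context.

\section{Conclusion}

We showed that a dynamic program that optimizes by pruning can also integrate, to any relative accuracy and with polynomial overhead. Conversely, any method that compresses partial solutions for all contexts can be replaced by pruning. For this class of algorithms, the reduction from integration to optimization proposed in~\cite{wish} can therefore be carried out without making the optimization harder.

We have not tried to minimize the polynomial overhead, and we report no experiments. Our results do not cover lossy pruners for ambiguous programs whose weights depend on the derivation. We also do not know whether an efficient sketch always yields an efficient pruner.

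\appendix
\section{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
For each $i$, at most $k_i$ entries enlarge the span, which gives the size bound. Suppose $w(c[p])>0$, so that $\langle u_i(p),v_i(c)\rangle\neq0$ for some $i$. The vector $u_i(p)$ is a linear combination of vectors $u_i(q)$ of kept entries with $\alpha(q)\ge\alpha(p)$. One of these has $\langle u_i(q),v_i(c)\rangle\ne0$, and then $w(c[q])\ge w(c[p])$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:canonical}]
(a) Every gate has a context. Two derivations at a gate that spell the same assignment would therefore extend to two complete derivations that do so. Hence the family of all derivations has ambiguity $1$.

(b) Call a derivation canonical if, at each of its union gates, it follows the first child at which the relevant partial assignment can be derived. By induction, every assignment derivable at a gate has exactly one canonical derivation there, and the three conditions follow. For a given assignment, derivability of its restrictions at all gates is computed in one bottom-up pass.

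(c) For each gate $g$ and assignment $x$ to $V_g$, define a list $C(g,x)$ recursively. The candidates are the derivations at $g$ that spell $x$ and whose subderivations at children $a$ lie in $C(a,x|_{V_a})$. List them in a fixed order. If $g$ is not the root, let $C(g,x)$ be the result of pruning the candidates. At the root, keep only the first candidate of maximum weight, if there is one. Call the members of these lists canonical. Conditions 1 and 2 hold by construction, and $C(g,x)$ is computed by running the optimization algorithm below $g$ with $x$ fixed.

We claim that for every $p\in D_g$ spelling $x$ and every context $c$, some $q\in C(g,x)$ has $w(c[q])\ge w(c[p])$. By induction, the subderivations of $p$ at its children can be replaced by canonical ones spelling the same assignments, one after the other, without decreasing the weight. Indeed, each time the rest of the complete derivation is a context at that child. The result is a candidate. The claim now follows from (\ref{eq:prune}) with $L=1$, or at the root from the choice of a heaviest candidate. At the root the claim gives condition 3.
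\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
A round preserves the total multiplicity of a table. The number $|D_g|$ is the sum of the children's numbers at a union gate and their product at a product gate. By induction, the total multiplicity at $g$ is therefore at most $|D_g|\le2^\ell$. So no multiplicity exceeds $2^\ell$, and at most one entry attains it.

After round $i$, at most $Tr_g+1$ entries have multiplicity $2^i$, and later rounds do not change this. The final table thus has at most $\ell(Tr_g+1)+1\le Kr_g$ entries. Applying this to the children of $g$ bounds the number of candidates by $K^2m_g$.

Let $n_i$ be the number of entries built with multiplicity $2^i$, and let $N_i$ be the size of $P$ at the start of round $i$. Then $N_i\le n_i+N_{i-1}/2$, with $N_{-1}=0$, so $\sum_iN_i\le2K^2m_g$. Round $i$ makes $T$ calls on lists of length at most $N_i$.
\end{proof}

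\begin{proof}[Proof of Lemma~\ref{lem:round}]
The pairs are determined before $h$ is drawn. If $p$ is not paired, put $\xi_p=1$. If it is paired, $\xi_p$ is $0$ or $2$ with equal probability. The factors of two partners have product $0$. The factors of two entries in different pairs are independent, because $h$ is pairwise independent. This gives the moments.

Let $p$ be paired, and let $R_1,\dots,R_T$ be the outputs of the pruner in this round. They are disjoint, and their members have the same multiplicity as $p$. Since $p$ belonged to the input of every call, (\ref{eq:prune}) gives $\sum_{q\in R_t}w(c[q])\ge w(c[p])/L$ for each $t$. Summing over $t$ and multiplying by $\mu_g(p)$ gives (\ref{eq:dominated}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The algorithm performs a fixed sequence of \emph{steps}: for each gate, one build followed by $\ell$ rounds. Let $\eta$ be any complete derivation, canonical or not, and write $\eta_g$ for its subderivation at a gate $g$ of $\eta$. After step $t$, the \emph{frontier} of $\eta$ consists of those of its gates that have been built and have no built ancestor in $\eta$. Using the current tables, define
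\[
M_t(\eta)=\prod_{g\text{ in the frontier of }\eta}\mu_g(\eta_g).
\]
Thus $M_0(\eta)=1$, and the final value is $\mu_\rt(\eta)$.

A step at a gate outside $\eta$ does not change $M(\eta)$. The build at a gate $g$ of $\eta$ puts $g$ in the frontier in place of its children in $\eta$. This leaves $M(\eta)$ unchanged if $\eta_g$ is canonical, and sets it to $0$ otherwise. A round at a gate $g$ of $\eta$ multiplies $M(\eta)$ by $\xi_{\eta_g}$, which has conditional mean $1$. All subderivations of $\gamma$ are canonical, so $M_t(\gamma)$ is a martingale and $\E[\mu_\rt(\gamma)]=1$.

For the second statement, call a set $\mathcal{S}$ of complete derivations \emph{simple} if its members spell distinct assignments. They need not be canonical. Define
\[
Y_t(\mathcal{S})=\sum_{\eta\in\mathcal{S}}w(\eta)M_t(\eta),
\qquad
\Phi_t=\max_{\mathcal{S}\text{ simple}}\ \E\big[M_t(\gamma)\,Y_t(\mathcal{S})\big].
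\]
By (\ref{eq:W}), $\Phi_0\le W$. A build cannot increase $\Phi$, since no $M(\eta)$ increases. A round at a gate outside $\gamma$ does not change $\Phi$, since it fixes $M(\gamma)$ and preserves the conditional mean of every $Y(\mathcal{S})$.

Now let step $t$ be a round at a gate $g$ of $\gamma$, and let $p=\gamma_g$. Fix a simple set $\mathcal{S}$, and let $\mathcal{C}$ be the set of contexts $c$ at $g$ with $c[p]\in\mathcal{S}$. By the moments in Lemma~\ref{lem:round},
\begin{equation}
\label{eq:step}
\E\big[M_t(\gamma)Y_t(\mathcal{S})\mid\text{past}\big]
\le M_{t-1}(\gamma)\Big(Y_{t-1}(\mathcal{S})+1_{\{p\text{ is paired}\}}\sum_{c\in\mathcal{C}}w(c[p])\,M_{t-1}(c[p])\Big).
\end{equation}
At this time $g$ has been built and none of its ancestors has. Hence $M_{t-1}(c[q])=B(c)\,\mu_g(q)$ for all $q\in D_g$, where $B(c)\ge0$ is the product over the other frontier gates and does not depend on $q$. Multiply (\ref{eq:dominated}) by $B(c)$ and sum over $\mathcal{C}$. Since $\mu_g$ vanishes on non-canonical derivations, the last term inside the parentheses in (\ref{eq:step}) is at most
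\begin{equation}
\label{eq:swap}
\frac LT\sum_{c\in\mathcal{C}}\ \sum_{q\text{ canonical at }g}w(c[q])\,M_{t-1}(c[q]).
\end{equation}

By condition 2 of Definition~\ref{def:canonical}, the canonical derivations at $g$ can be partitioned into classes $Q_1,\dots,Q_A$, each of which spells distinct assignments. The contexts in $\mathcal{C}$ spell distinct assignments outside $V_g$, because $\mathcal{S}$ is simple and $p$ is fixed. Therefore every set
\[
\mathcal{S}_j=\{c[q]:c\in\mathcal{C},\ q\in Q_j\}
\]
is simple. These sets do not depend on the random choices of the algorithm, and (\ref{eq:swap}) equals $\frac LT\sum_{j=1}^AY_{t-1}(\mathcal{S}_j)$. Taking expectations in (\ref{eq:step}) and maximizing over $\mathcal{S}$ gives
\[
\Phi_t\le\Big(1+\frac{AL}T\Big)\Phi_{t-1}.
\]
There are at most $d\ell$ rounds at gates of $\gamma$. Finally, the complete canonical derivations form a simple set, for which the final value of $Y$ is $\widehat W$.
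\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The argument is the one used for particle samplers in~\cite{alv}. Let $f(x)>0$, let $\gamma$ be the complete canonical derivation of $x$, and write $\mu=\mu_\rt(\gamma)$. Whenever $\mu>0$ we have $\widehat W>0$. With the convention $0/0=0$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:key} give
\[
1=\E[\mu]^2\le\E[\mu/\widehat W]\;\E[\mu\widehat W]\le\E[\mu/\widehat W]\;e^{\epsilon}W .
\]
The probability of outputting $x$ is $f(x)\,\E[\mu/\widehat W]\ge e^{-\epsilon}f(x)/W$. The total variation distance is therefore at most $1-e^{-\epsilon}\le\epsilon$.
\end{proof}

For Theorem~\ref{thm:converse} we use the \emph{sensitivity}~\cite{langberg} of an entry $p$ in a list $P$, defined as $\sigma_P(p)=\max_c w(c[p])/W_c(P)$ with $0/0=0$.

\begin{lemma}
\label{lem:sens}
Let $\sigma\ge1$. Suppose that for every nonempty list $P\subseteq D_g$ we can obtain numbers $\hat\sigma_P(p)\ge\sigma_P(p)$ with $\sum_{p\in P}\hat\sigma_P(p)\le\sigma$. Then, using these numbers for at most $\ell+1$ lists, we can sample from any $P$ a sublist of size at most $(\ell+1)\lceil4\sigma(\ell+\ln(1/\delta))\rceil$ that satisfies (\ref{eq:prune}) with loss $4\sigma$ with probability at least $1-\delta$.
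\end{lemma}

\begin{proof}
Let $P_0=P$, and while $P_i$ is nonempty let $P_{i+1}=\{p\in P_i:\hat\sigma_{P_i}(p)>2\sigma/|P_i|\}$. Then $|P_{i+1}|<|P_i|/2$, so at most $\ell+1$ of these lists are nonempty. From each nonempty one, draw $\lceil4\sigma(\ell+\ln(1/\delta))\rceil$ independent uniform entries.

Fix a context $c$ with $a=\max_{p\in P}w(c[p])>0$, and let the maximum be attained at $p\in P_i\setminus P_{i+1}$. Then $a\le2\sigma W_c(P_i)/|P_i|$, so the average of $w(c[q])$ over $q\in P_i$ is at least $a/(2\sigma)$. All these weights are at most $a$. Hence at least a $1/(4\sigma)$ fraction of them are at least $a/(4\sigma)$, and the sample misses all such entries with probability at most $e^{-\ell}\delta$. A union bound over the at most $2^\ell$ contexts finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(i) Call a list $I$ \emph{isolated} if every $p\in I$ has a context $c_p$ with
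\[
w(c_p[p])>\kappa^2\,W_{c_p}(I\setminus\{p\}).
\]
Sketch a uniformly random sublist $J\subseteq I$ and decode at $c_p$. A correct answer is at least $w(c_p[p])/\kappa$ if $p\in J$, and is smaller than this if $p\notin J$. So each of the $|I|$ independent bits describing $J$ can be recovered with probability at least $2/3$. By Fano's inequality, given the shared randomness, the sketch has mutual information at least $(1-H(1/3))|I|\ge|I|/13$ with $J$, where $H$ is the binary entropy. Thus $|I|\le13b$.

Now suppose that $j$ entries of a list $P$ have sensitivity at least $\alpha>0$, witnessed by contexts $c_p$. Keep each of them independently with probability $\rho=\alpha/(2\kappa^2)$. Given that $p$ is kept, the expected total weight of the other kept entries in the context $c_p$ is at most $\rho W_{c_p}(P)\le w(c_p[p])/(2\kappa^2)$. By Markov's inequality, this total is below $w(c_p[p])/\kappa^2$ with probability at least $1/2$. The kept entries for which this happens form an isolated list. Hence $j\rho/2\le13b$, that is, $\alpha\le52\kappa^2b/j$.

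Applying this to the $j$-th largest sensitivity and summing over $j$ gives
\[
\sum_{p\in P}\sigma_P(p)\le52\kappa^2b\,(1+\ln|P|)\le52\kappa^2b\,(\ell+1).
\]
Lemma~\ref{lem:sens} with $\delta=1/2$ shows that every list has a sublist with the stated size and loss.

(ii) We estimate sensitivities by uniform subsampling, in the spirit of~\cite{cohen}. For $j=0,\dots,\ell$, let $Q$ contain each entry of $P$ independently with probability $\rho_j=2^{-j}/(8\kappa)$, and run the resampler on $Q$. Let $\pi_j(p)=\Pr[\mu(p)>0\mid p\in Q]$. At most $b$ multiplicities are nonzero, so $\sum_p\rho_j\pi_j(p)\le b$.

Suppose $\sigma_P(p)\ge2^{-j}$, with witness $c$. Let $a=w(c[p])$, and condition on $p\in Q$. With probability at least $1/2$ we have $\sum_q\mu(q)w(c[q])\ge a/\kappa$. The terms with $q\ne p$ have total expectation at most $\rho_jW_c(P)\le a/(8\kappa)$, so they reach $a/\kappa$ with probability at most $1/8$. Therefore $\pi_j(p)\ge3/8$.

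Estimate every $\pi_j(p)$ to within $1/8$ by repeated trials, and \emph{flag} $(p,j)$ if the estimate is at least $1/4$. Put
\[
\hat\sigma_P(p)=2^{-\ell}+\sum_{j:\ (p,j)\text{ flagged}}2^{1-j}.
\]
If $\sigma_P(p)\ge2^{-\ell}$, then the least $j$ with $\sigma_P(p)\ge2^{-j}$ is flagged and satisfies $\sigma_P(p)\le2^{1-j}$. So $\hat\sigma_P\ge\sigma_P$. A flagged pair has $\pi_j(p)\ge1/8$, so at most $8b/\rho_j=64\kappa b\,2^j$ entries are flagged for each $j$. It follows that $\sum_p\hat\sigma_P(p)\le1+128\kappa b(\ell+1)$.

Apply Lemma~\ref{lem:sens} with failure probability $\delta/2$. It needs at most $(\ell+1)^2|P|$ estimates. By Hoeffding's inequality, $O(\log(2\ell|P|/\delta))$ trials for each make all of them accurate with probability at least $1-\delta/2$.

(iii) Give every entry of $P$ multiplicity $1$, and run the $\ell$ rounds of Algorithm~\ref{algo} with $T=\lceil10L\ell\rceil$. The multiplicities are unbiased. As in Lemma~\ref{lem:size}, $O(rL\ell^2)$ entries remain. Fix a context $c$ with $W_c(P)>0$, the other case being trivial. Let $Y$ and $Y'$ be the values of $\sum_p\mu(p)w(c[p])$ before and after a round. By Lemma~\ref{lem:round},
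\[
\E[Y'^2\mid\text{past}]\le Y^2+\sum_{p\text{ paired}}\big(\mu(p)w(c[p])\big)^2\le\Big(1+\frac LT\Big)Y^2 .
\]
The final value thus has mean $W_c(P)$ and variance at most $(e^{1/10}-1)W_c(P)^2<W_c(P)^2/8$. By Chebyshev's inequality, it is at least $W_c(P)/2$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Let $u(p)$ be the exterior product of the vectors on the leaves of $p$, taken in the $2^k$-dimensional exterior algebra of $\F^k$. Define $u(c)$ in the same way for a context. The vectors of $c[p]$ form a basis exactly when the top-degree coefficient of $u(p)\wedge u(c)$ is nonzero, and this coefficient is linear in $u(p)$. Let $\alpha$ and $\beta$ be the products of the leaf weights. Proposition~\ref{prop:rank} gives pruners of size $2^k$ and loss $1$, which run in time polynomial in $2^k$, the input length and the list length. Apply Theorem~\ref{thm:main}, case (c).
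\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reliability}]
In time $O^*(2^{O(k)})$ one can compute a branch decomposition of width $k'=O(k)$~\cite{rs}. This is a binary tree, which we root, whose leaves are the edges of the graph. For every node, at most $k'$ vertices meet both an edge below the node and an edge not below it.

Use one binary variable per edge, a union of two leaves for each edge, and a product gate for each inner node. The program is unambiguous and generates all edge sets. Let $w$ be the probability of an edge set if it connects the terminals, and $0$ otherwise. Only the product gates need nontrivial pruners, and we construct them by the cut-counting argument of~\cite{bckn}.

Fix a terminal $z$ and a product gate. Let $B$ consist of $z$ and the at most $k'$ shared vertices of the corresponding node. View an entry $p$ as a graph on $B$ together with the vertices that meet edges below the node. View a context $c$ as a graph on $B$ together with all remaining vertices. These two graphs share exactly the vertices of $B$.

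For $z\in U\subseteq B$, say that one of these graphs \emph{fits} $U$ if none of its components meets both $U$ and $B\setminus U$, and each of its terminals lies in a component that meets $U$. Its components then induce a partition of $U$. The terminals are connected in $c[p]$ if and only if there is a set $U$ that both $p$ and $c$ fit, such that the join of the two partitions has a single block. For necessity, take $U$ to be the part of $B$ in the component of $z$ in $c[p]$. For sufficiency, note that every terminal is connected to $U$ and all vertices of $U$ are connected to each other.

Define a vector $u_U(p)$ over $\F_2$, indexed by the sets $S$ with $z\in S\subseteq U$. Its coordinate at $S$ is $1$ if $p$ fits $U$ and $S$ is a union of blocks of its partition. Define $v_U(c)$ likewise. If both graphs fit $U$ and the join has $j$ blocks, the two vectors have $2^{j-1}$ common ones. So their inner product is nonzero exactly when both fit and $j=1$.

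Let $\alpha(p)$ and $\beta(c)$ be the probabilities of the two edge sets. Proposition~\ref{prop:rank} gives a pruner of loss $1$ and size $\sum_U2^{|U|-1}=3^{|B|-1}\le3^{k'}$. Apply Theorem~\ref{thm:main}, case (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamilton}]
We use two known facts.
\begin{itemize}
\item For even $j\ge2$, there are maps $u,v$ from the perfect matchings on $j$ points to $\F_2^{2^{j/2-1}}$ such that $\langle u(M),v(M')\rangle=1$ exactly when $M$ and $M'$ together form a single cycle. Each coordinate is computable in polynomial time~\cite{ckn}.
\item For $N\ge r$ vectors in $\F_2^r$, the greedy basis of Proposition~\ref{prop:rank} can be found, after sorting, with $O(Nr^{\omega-1})$ operations~\cite{bckn}. Shorter lists need no pruning.
\end{itemize}

We may assume that the graph has a $2$-factor, since otherwise the answer is $0$. Order the edges $e_1,\dots,e_n$ by the first bag that contains them. The set $B_i$ of vertices that meet both one of $e_1,\dots,e_i$ and a later edge then has at most $k+1$ elements.

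For $z\in\{0,1,2\}^{B_i}$, let the gate $g_{i,z}$ generate the subsets of $\{e_1,\dots,e_i\}$ that have degrees $z$ on $B_i$ and degree $2$ at every other vertex met by $e_1,\dots,e_i$. For $i=1$ it is a union of leaves. For $i>1$ it is a union of at most two product gates, each combining some $g_{i-1,z'}$ with a leaf that uses or omits $e_i$. Remove the gates that generate nothing or are unreachable from the root $g_{n,\emptyset}$. The resulting program is unambiguous, generates the $2$-factors, and has $d=O(n)$ and $\ell=n$. Let $w$ be the product of the weights of the used edges if they form a Hamiltonian cycle, and $0$ otherwise.

Consider $g_{i,z}$ or one of its product children, and let $j$ be the number of ones in $z$. Suppose first that $j>0$. If an entry $p$ or a context $c$ contains a cycle, then $w(c[p])=0$, and we assign it the zero vector. Otherwise both are systems of paths that induce perfect matchings on the same $j$ vertices, and $c[p]$ is a Hamiltonian cycle exactly when these matchings form a single cycle. The first fact and Proposition~\ref{prop:rank} then give a pruner. If $j=0$, the used edges of $p$ form a union of cycles. Such an entry can have positive weight only if it uses no edge or is already a Hamiltonian cycle, and we keep the heaviest entry of each of these two kinds.

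In both cases the loss is $1$ and we may take $r_g=2^{j/2+1}$. One edge changes $j$ by at most $2$, so $m_g=O(r_g)$. By the second fact and Theorem~\ref{thm:main}, case (a), the running time is, up to polynomial factors,
\[
\sum_g m_g\,r_g^{\omega-1}=O(n)\sum_{j=0}^{k+1}\binom{k+1}{j}2^{k+1-j}\,2^{\omega j/2}=O(n)\,\big(2+2^{\omega/2}\big)^{k+1}.
\]

For the second statement, let the variable of an edge record whether it is present, and give the edge three leaves: absent, present but unused, and present and used. Define the gates as before in terms of the used edges, now with up to three product children. Let $w$ be the probability of the set of present edges if the used edges form a Hamiltonian cycle, and $0$ otherwise. By (\ref{eq:W}), $W$ is the probability that the graph is Hamiltonian. The same pruners apply, with $\alpha(p)$ equal to the probability of the partial assignment. Both $s$ and $\max_gr_g$ are at most $2^{O(k)}n$, so Theorem~\ref{thm:main}, case (c), gives the stated bound.
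\end{proof}

\end{document}
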